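# Generalized Linear Bandits: One Angle per Round

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the two regret bounds of Filippi, Cappé, Garivier and Szepesvári for GLM-UCB, with the same algorithm, tuning and constants. The standard analysis needs a self-normalized tail inequality for vector-valued martingales and, separately, a determinant potential argument. We obtain both from one observation: in suitable coordinates, a round changes a single coordinate of the normalized noise, and does so by a plane rotation. The sine of the angle controls the noise, the determinant and the regret of the round. No mixture, covering argument or matrix inversion formula is needed. We also show by an example that a condition used tacitly in the original proof cannot be dropped.

**Keywords:** multi-armed bandit, generalized linear models, UCB, self-normalized martingales, elementary proof.

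## 1 Introduction

In a parametric bandit problem, the mean rewards of all arms depend on one unknown vector of dimension $d$, so that playing one arm gives information about the others. Optimistic algorithms exploit this structure when the dependence is linear [2, 3, 4]. Filippi et al. [1] extended them to generalized linear models. Their main result is that the regret of GLM-UCB over $T$ rounds is at most of order $d^2/\Delta$, where $\Delta$ is the gap, and at most of order $d\sqrt T$, both up to logarithmic factors.

The difficulty is to control the noise in a norm that depends on the arms played, and hence on the noise itself. Following [4], the proof in [1] does this by importing a self-normalized inequality from [5]. The shortest complete route we know of uses instead the Gaussian mixture argument of [6]; see [7] and [8, Chapters 19–20]. In either case a second argument, the elliptical potential lemma, is needed to sum the exploration bonuses.

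Our contribution is a proof in which one scalar computation does both jobs. We attach an angle $\phi_t$ to round $t$ and show that:

- the log-determinant of the design matrix grows by at least $\sin^2\phi_t$;
- the squared normalized noise grows by at most $\sin^2\phi_t$, in the sense of exponential moments;
- the squared regret of the round is at most $4\rho(t)^2\sin^2\phi_t$, where $\rho$ is the exploration parameter.

The only probabilistic tools are Markov's inequality, a union bound and Hoeffding's lemma, whose one-line proof is included.

Sections 2 and 3 recall the model and the algorithm. Section 4 states the bounds and compares our argument with earlier ones. The whole proof is in Appendix A.

## 2 Generalized Linear Bandits

Each arm $a$ of a finite set $\mathsf A$ has a known feature vector $m_a\in\mathbb R^d$, and these vectors span $\mathbb R^d$. The mean reward of arm $a$ is $\mu(m_a'\theta_*)$, where the prime denotes transposition. The function $\mu:\mathbb R\to\mathbb R$ is known, and $\theta_*$ is an unknown point of a known closed set $\Theta\subseteq\mathbb R^d$.

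In round $t$ the agent plays $A_t$ and receives $R_t=\mu(x_t'\theta_*)+\epsilon_t$, where $x_t=m_{A_t}$. With $a_*$ an arm of largest mean, let
$$r_t=\mu(m_{a_*}'\theta_*)-\mu(x_t'\theta_*),\qquad \mathrm{Regret}_T=\sum_{t=1}^T r_t .$$
The gap $\Delta(\theta_*)$ is the smallest positive value of $\mu(m_{a_*}'\theta_*)-\mu(m_a'\theta_*)$. We write $\|v\|_M=\sqrt{v'Mv}$.

## 3 The GLM-UCB Algorithm

Define
$$M_t=\sum_{k<t}x_kx_k',\qquad g_t(\theta)=\sum_{k<t}\mu(x_k'\theta)\,x_k,\qquad y_t=\sum_{k<t}R_kx_k .$$
The estimator of [1] is
$$\tilde\theta_t\in\operatorname*{argmin}_{\theta\in\Theta}\|g_t(\theta)-y_t\|_{M_t^{-1}}, \tag{1}$$
whose existence we presuppose, as [1] does. This covers the case where the quasi-likelihood equation $g_t(\theta)=y_t$ has its solution in $\Theta$.

**Algorithm 1** (GLM-UCB [1]).

1. In rounds $1,\dots,d$, play fixed arms whose feature vectors form a basis of $\mathbb R^d$.
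2. In each round $t>d$, play an arm maximizing $\mu(m_a'\tilde\theta_t)+\rho(t)\|m_a\|_{M_t^{-1}}$.

### 3.1 Discussion

**The angle of a round.** For $t>d$, define $\phi_t\in[0,\pi/2)$ by
$$\tan\phi_t=\|x_t\|_{M_t^{-1}} .$$
The bonus of the arm played is then $\rho(t)\tan\phi_t$.

**Independent arms.** Suppose that the features are orthonormal and that arm $A_t$ has been played $N$ times before. Then $\tan^2\phi_t=1/N$ and $\sin^2\phi_t=1/(N+1)$. If $S$ is the total noise observed on this arm, its normalized noise $z=S/\sqrt N$ becomes
$$\frac{S+\epsilon_t}{\sqrt{N+1}}=z\cos\phi_t+\epsilon_t\sin\phi_t ,$$
and the other arms are unaffected. Our proof rests on the fact that, for arbitrary features, every single round looks like this after a linear change of coordinates.

## 4 Theoretical analysis

### 4.1 Regret Bounds

**Assumption 1.** *The function $\mu$ is continuously differentiable and $k_\mu$-Lipschitz, and $c_\mu=\inf_{\theta\in\Theta,a\in\mathsf A}\dot\mu(m_a'\theta)$ is positive. The bound $\dot\mu\ge c_\mu$ also holds between $m_a'\theta_*$ and $m_a'\theta$, for all $\theta\in\Theta$ and $a\in\mathsf A$.*

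The second sentence is not stated in [1], but it is used in the proof of Proposition 1 there, which integrates the derivative along a segment. It holds automatically when $\Theta$ is convex. It also holds for every $\Theta$ when $\dot\mu$ is monotone or unimodal, as for the linear and logistic links. Section 4.3 shows that both theorems are false without it.

**Assumption 2.** *Every arm satisfies $\|m_a\|_2\le c_m$.*

**Assumption 3.** *Whichever arm is played, the reward lies in $[0,R_{\max}]$. Moreover $\mathbb E_t[\epsilon_t]=0$, where $\mathbb E_t$ denotes expectation given $x_1,\epsilon_1,\dots,x_{t-1},\epsilon_{t-1},x_t$.*

Fix a horizon $T\ge1$ and $\delta\in(0,1)$. Let $\lambda_0>0$ be the smallest eigenvalue of $M_{d+1}$. Taking the trace shows that $\lambda_0\le c_m^2$, so the quantity $s=\max(1,c_m^2/\lambda_0)$ of [1] equals $c_m^2/\lambda_0$. The tuning of [1] is
$$\rho(t)=\frac{2k_\mu\kappa R_{\max}}{c_\mu}\sqrt{2d\log(t)\log(2dT/\delta)},\qquad \kappa=\sqrt{3+2\log(1+2s)} . \tag{2}$$

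**Theorem 1** (Problem Dependent Upper Bound). *Under Assumptions 1–3, Algorithm 1 with tuning (2) satisfies, with probability at least $1-\delta$,*
$$\mathrm{Regret}_T\le(d+1)R_{\max}+\frac{32\kappa^2R_{\max}^2k_\mu^2}{c_\mu^2}\,\frac{d^2}{\Delta(\theta_*)}\log^2(sT)\log\frac{2dT}{\delta}.$$

**Theorem 2** (Problem Independent Upper Bound). *Under the same conditions, with probability at least $1-\delta$,*
$$\mathrm{Regret}_T\le(d+1)R_{\max}+\frac{8R_{\max}k_\mu\kappa}{c_\mu}\,d\log(sT)\sqrt{T\log\frac{2dT}{\delta}}.$$

These are the bounds stated in [1]. The last substitution in the original proof of Theorem 1 actually gives $64$ in place of $32$. Our proof gives the stated $32$, and it gives $4\sqrt2$ in place of $8$ in Theorem 2.

### 4.2 Comparison with Earlier Proofs

The central quantity is
$$Z_t=\|\xi_t\|^2_{M_t^{-1}},\qquad\text{where}\quad \xi_t=\sum_{k<t}\epsilon_kx_k .$$

**Mixtures.** The route through [6] uses Hoeffding's lemma to build a family of supermartingales indexed by $\mathbb R^d$. It averages them against a Gaussian law and evaluates the $d$-dimensional integral. It must then remove the regularizer introduced by that law, since GLM-UCB has none. Finally, it makes a separate determinant computation to sum the truncated bonuses.

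We keep Hoeffding's lemma and the determinant computation. The coordinates that make the determinant evident also give the increment of $Z_t$, so the family, the integral and the regularizer all disappear. The identity $\cos^2+\sin^2=1$ replaces the truncation. The mixture argument does cover unbounded sub-Gaussian noise, whereas ours uses the boundedness in Assumption 3.

**Recursions.** Following $Z_t$ from round to round goes back to Lai and Wei [9]. The finite-time versions in [3, 10] use Freedman's inequality and an induction over confidence events. In [11], a regularized form of $\sum_t\sin^2\phi_t$ serves as the variance term in Pinelis's inequality for Hilbert spaces. Janz [12] checks a determinant potential step by step in the harder Bennett setting.

**Online regression.** The closest earlier arguments combine a regret bound for online regression with a scalar supermartingale [13, 14], in particular that of Chen, Qian, Rakhlin and Zhivotovskiy [15, Section 5]. Summing identity (4) below over the rounds gives a regret inequality of Vovk–Azoury–Warmuth type. The idea of letting a negative square absorb the martingale term belongs to that line of work, and we claim no new concentration inequality. What we add is the reduction of the whole bandit analysis to one angle, which leaves no forecaster or regret theorem to introduce.

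**Other ingredients.** Updating least squares by plane rotations is classical in numerical analysis [16]. The telescoping determinant is from [9, 3], and the exponential bound is Hoeffding's [17]. The use of strong monotonicity of $g_t$ is standard [18, 7]. The projection and optimism steps follow [1].

### 4.3 The Segment Condition Cannot Be Dropped

Take $d=1$, $m_1=1$, $m_2=-1$, $\Theta=\{-2,1\}$, $\theta_*=-2$ and $R_{\max}=2$. Given $T$, choose a continuous $\dot\mu:\mathbb R\to(0,1]$ that equals $1$ at $-1$ and outside $(-2,1)$, and whose integral over $[-2,1]$ is $1/(2T)$. Set $\mu(1)=1$. Arm 1 pays independent Bernoulli rewards of mean $\mu(-2)=1-1/(2T)$, and arm 2 always pays $\mu(2)=2$.

All the assumptions hold except the second sentence of Assumption 1. Here $k_\mu=c_\mu=c_m=\lambda_0=1$ and $\Delta(\theta_*)\ge1$, so for $\delta=1/4$ both regret bounds are $o(T)$.

Start with arm 1. With probability at least $1/2$, its first $T$ rewards all equal $1$. On this event, as long as only arm 1 has been played, $g_t(1)=y_t$ and hence $\tilde\theta_t=1$. The two bonuses are equal and $\mu(1)>\mu(-1)$, so arm 1 is played again. Thus $\mathrm{Regret}_T\ge T$ with probability at least $1/2$.

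## 5 Conclusions

The regret bounds for GLM-UCB follow from a one-dimensional description of a single round. With bounded rewards, the change of coordinates behind the elliptical potential lemma also yields the confidence bound. The proof never uses the number of arms, and its only probabilistic lemma holds for any rule that selects the arms after the first $d$ rounds.

## A Proofs

Dividing the rewards, $\mu$ and $\rho$ by $R_{\max}$ changes neither the arms played nor $k_\mu/c_\mu$. We may therefore take $R_{\max}=1$, so that $|\epsilon_t|\le1$ and $0\le r_t\le1$. Write $\ell=\log(2dT/\delta)$, and recall that
$$\xi_t=\sum_{k<t}\epsilon_kx_k,\qquad Z_t=\|\xi_t\|^2_{M_t^{-1}},\qquad \tan\phi_t=\|x_t\|_{M_t^{-1}} .$$

### A.1 A round is a rotation

**Lemma 1.** *For $t>d$, let $H_t=\sum_{d<k<t}\sin^2\phi_k$. Then*
$$H_t\le d\log\big(s(t-1)\big)\qquad\text{and}\qquad \mathbb E\,e^{(Z_t-H_t)/2}\le e^{d/2}.$$

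*Proof.* Applying one invertible linear map to all the $x_k$ changes neither the $Z_k$, nor the angles, nor the ratios of the determinants $\det M_k$. To study round $t$, apply $M_t^{-1/2}$ and then an orthogonal map, so that $M_t=I$ and $x_t=\tan\phi_t\,\mathbf e_1$. Then
$$M_{t+1}=\mathrm{diag}(1/\cos^2\phi_t,\,1,\dots,1),\qquad \xi_{t+1}=\xi_t+\epsilon_t\tan\phi_t\,\mathbf e_1 .$$
With $z$ the first coordinate of $\xi_t$, we read off
$$\frac{\det M_t}{\det M_{t+1}}=\cos^2\phi_t,\qquad Z_{t+1}-Z_t=(z\cos\phi_t+\epsilon_t\sin\phi_t)^2-z^2 . \tag{3}$$

Since $\sin^2\phi\le-\log\cos^2\phi$, the first identity telescopes to $H_t\le\log(\det M_t/\det M_{d+1})$. The eigenvalues of $M_t$ are at most $(t-1)c_m^2$, and those of $M_{d+1}$ are at least $\lambda_0$. This proves the first claim.

For the second claim, put $u=z\sin\phi_t$ and $\eta=\epsilon_t\cos\phi_t$. Expanding the square in (3) gives
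$$Z_{t+1}-Z_t=\epsilon_t^2\sin^2\phi_t+2u\eta-u^2 . \tag{4}$$
Under $\mathbb E_t$, the quantities $Z_t$, $H_t$, $\phi_t$ and $u=x_t'M_t^{-1}\xi_t\cos\phi_t$ are fixed, while $\eta\in[-1,1]$ has mean zero. Convexity gives $e^{u\eta}\le\cosh u+\eta\sinh u$. Using $\epsilon_t^2\le1$, we obtain
$$\mathbb E_t\,e^{(Z_{t+1}-Z_t-\sin^2\phi_t)/2}\le e^{-u^2/2}\cosh u\le1 .$$
Hence $\mathbb E\,e^{(Z_t-H_t)/2}$ is nonincreasing in $t$. At the start $H_{d+1}=0$, and taking $x_1,\dots,x_d$ as the coordinate basis shows that $Z_{d+1}=\sum_{k\le d}\epsilon_k^2\le d$. ∎

### A.2 Prediction error and immediate regret

**Proposition 1.** *With probability at least $1-\delta$, for all $d+2\le t\le T$ and all arms $a$,*
$$|\mu(m_a'\tilde\theta_t)-\mu(m_a'\theta_*)|\le\frac{\rho(t)}{\sqrt2}\,\|m_a\|_{M_t^{-1}} . \tag{5}$$

*Proof.* By Lemma 1 and Markov's inequality, $\mathbb P(Z_t>d+H_t+2\ell)\le e^{-\ell}\le\delta/T$. So with probability at least $1-\delta$, for all $d+2\le t\le T$,
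$$Z_t\le d(1+\log s+\log t)+2\ell\le(4+\log s)\,d\,\ell\log t\le\kappa^2d\,\ell\log t . \tag{6}$$
Here we used $\ell\ge\log t\ge1$ and $\kappa^2\ge3+\log(4s)$.

We have $\theta_*\in\Theta$ and $y_t-g_t(\theta_*)=\xi_t$. By (1), both $g_t(\tilde\theta_t)$ and $g_t(\theta_*)$ are therefore within $\sqrt{Z_t}$ of $y_t$ in the norm $\|\cdot\|_{M_t^{-1}}$. Let $v=\tilde\theta_t-\theta_*$. Assumption 1, applied to each term, and the Cauchy–Schwarz inequality give
$$c_\mu\|v\|_{M_t}^2\le\sum_{k<t}(x_k'v)\big(\mu(x_k'\tilde\theta_t)-\mu(x_k'\theta_*)\big)=v'\big(g_t(\tilde\theta_t)-g_t(\theta_*)\big)\le2\|v\|_{M_t}\sqrt{Z_t}.$$
The left side of (5) is thus at most
$$k_\mu|m_a'v|\le k_\mu\|v\|_{M_t}\|m_a\|_{M_t^{-1}}\le\frac{2k_\mu}{c_\mu}\sqrt{Z_t}\,\|m_a\|_{M_t^{-1}} .$$
Now (5) follows from (6) and (2). ∎

**Proposition 2.** *On the same event, $r_t\le2\rho(t)\sin\phi_t$ for all $d+2\le t\le T$.*

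*Proof.* Use (5) for $a_*$, then the choice of $A_t$, then (5) for $A_t$:
$$\begin{aligned}
\mu(m_{a_*}'\theta_*)&\le\mu(m_{a_*}'\tilde\theta_t)+\rho(t)\|m_{a_*}\|_{M_t^{-1}}\le\mu(x_t'\tilde\theta_t)+\rho(t)\tan\phi_t\\
&\le\mu(x_t'\theta_*)+\big(1+1/\sqrt2\big)\rho(t)\tan\phi_t .
\end{aligned}$$
As $1+1/\sqrt2<\sqrt3$, this gives $r_t\cos\phi_t\le\sqrt3\,\rho(t)\sin\phi_t$. Also $r_t\le1\le\rho(t)$, because $k_\mu\ge c_\mu$. Therefore
$$r_t^2=r_t^2\cos^2\phi_t+r_t^2\sin^2\phi_t\le4\rho(t)^2\sin^2\phi_t .\qquad∎$$

### A.3 Proof of the Main Theorems

The first $d+1$ rounds contribute at most $d+1$ to the regret, so we may assume that $T\ge d+2$. By Proposition 2 and Lemma 1, with probability at least $1-\delta$,
$$Q:=\sum_{t=d+2}^Tr_t^2\le4\rho(T)^2H_{T+1}\le4\rho(T)^2\,d\log(sT)\le\frac{32\kappa^2k_\mu^2}{c_\mu^2}\,d^2\log^2(sT)\,\ell .$$

*Theorem 1.* Each $r_t$ is either $0$ or at least $\Delta(\theta_*)$, so $\sum_{t=d+2}^Tr_t\le Q/\Delta(\theta_*)$. ∎

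*Theorem 2.* By the Cauchy–Schwarz inequality, $\sum_{t=d+2}^Tr_t\le\sqrt{TQ}$, and $\sqrt{32}\le8$. ∎
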